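\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Sy}{\mathbb S}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}
\newcommand{\bY}{\mathbf Y}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Minimax discounted LQ control of mean-field switching diffusions with uncertain transition rates}
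\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an infinite horizon discounted linear-quadratic (LQ) problem for conditional mean-field switching diffusions whose generator is not known. The regime is observed and is independent of the Brownian motion and the initial state. The transition rates out of each regime may vary with time and history within an arbitrary prescribed set, and the worst-case cost is minimized. The state weights are positive semi-definite and the control weight is positive definite. For every discount rate, we prove that the value is finite for all initial regimes and square integrable initial states if and only if a Riccati inequality for compact convex sets of matrices is solvable. The value is then given by a support function. It is attained by a stationary feedback whose gains depend on the regime, the conditional mean and the conditional covariance. If, in addition, the rate sets are bounded and a detectability condition holds, a set-valued algebraic Riccati equation determines the value uniquely, and a Markov chain with $O(\varepsilon^{1-n(n+1)})$ states comes within $\varepsilon$ of the worst case, where $n$ is the state dimension. For $n=1$ this order is sharp. The main theorem of Ding, Li, Lv and Xu is recovered when each rate set is a single point.
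\end{abstract}

\section{Introduction}

Since the work of Wonham \cite{Wonham}, stochastic LQ problems have been solved by means of Riccati equations. Yong \cite{Yong} showed that mean-field terms lead to a pair of such equations, one for the mean and one for the deviation from it. When a large population shares a switching environment, the relevant mean is the conditional expectation given the history of the environment; see Nguyen et al.\ \cite{NYH}.

Ding et al.\ \cite{DLLX} solved the discounted infinite horizon problem for this model. Their main theorem assumes standard weights and a discount rate large enough to make every regime dissipative. It gives a unique nonnegative solution to two algebraic Riccati equations (AREs), an optimal feedback and the minimal cost. Mei et al.\ \cite{MWY,MWWY} worked under stabilizability, with definite and indefinite weights respectively. For later results on indefinite weights, see Guo et al.\ \cite{GWW} and Ding et al.\ \cite{DWXZ}. In all of these papers the regime is a Markov chain with a given generator, and the feedback is computed from that generator. Zhang et al.\ \cite{ZLLX} learn the feedback when the generator is unknown but fixed.

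Uncertain transition laws have been studied for systems without mean-field terms. El Ghaoui and Ait Rami \cite{EA} gave sufficient matrix inequalities for robust stabilization. Zacchia Lun et al.\ \cite{LAD} and Tzortzis et al.\ \cite{TCH} considered minimax LQ problems in discrete time, with polytopic and total variation uncertainty respectively. These are the closest formulations to ours. We know of no exact solution for continuous-time switching diffusions with general rate sets. One obstacle is that the value need not be a quadratic form, or even the maximum of finitely many (Section \ref{sec:ex}).

This paper extends the theorem of \cite{DLLX} to switching whose rates out of regime $i$ are only known to lie in a set $\Lambda_i$. We assume positive semi-definite state weights and a positive definite control weight throughout. There are three contributions.
\begin{itemize}
\item For arbitrary nonempty sets $\Lambda_i$, we replace the condition on the discount rate by a \emph{necessary and sufficient} one. The worst-case value is finite for all initial data exactly when a set-valued Riccati inequality is solvable. We then identify the value and construct an optimal stationary feedback (Theorem \ref{thm:main}).
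\item For bounded $\Lambda_i$, under the detectability condition \eqref{H3}, we show that a set-valued ARE determines the value whenever the value is finite. A Markov chain with $O(\varepsilon^{1-n(n+1)})$ states then comes within $\varepsilon$ of the worst case, even against a controller who knows and observes that chain (Theorem \ref{thm:unique}). The assumptions of \cite{DLLX} imply \eqref{H3}.
\item We solve a scalar example explicitly. In it every chain with $m$ states misses the worst case by at least $c/m$, so the order above is sharp for $n=1$ (Proposition \ref{prop:ex}).
\end{itemize}

Several of our tools have earlier sources. Specifying the uncertainty regime by regime is the rectangularity assumption of robust dynamic programming \cite{Iyengar}. Convex non-quadratic Lyapunov functions are classical for differential inclusions \cite{MP}, and value functions are represented by sets of Riccati matrices in \cite{McE,ZHA}. Our inequality resembles the condition for invariant convex sets of weakly coupled systems \cite{Weinberger}. We solve the closed-loop equation by the monotonicity method for doubly nonlinear evolutions \cite{CV}. The finite chains combine Markov chain approximation \cite{KD} with the polytopes of \cite{BI}.

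Section \ref{sec:form} states the problem, and Section \ref{sec:mom} collects facts on moments and finite chains. Section \ref{sec:are} introduces the set-valued ARE and the feedback. Sections \ref{sec:solv} and \ref{sec:ver} prove solvability and optimality. Section \ref{sec:ex} contains the example, and Section \ref{sec:end} lists what remains open.

\section{Problem formulation}\label{sec:form}

Let $\Sy^n$ be the space of symmetric $n\times n$ matrices. Put $\Sy=\Sy^n\times\Sy^n$ and $d=\dim\Sy=n(n+1)$. We give $\Sy$ the trace inner product and the order defined by the cone $\Sy_+$ of positive semi-definite pairs. Products and transposes of pairs are taken componentwise, and $\bI=(I_n,I_n)$.

Let $\cM=\{1,\dots,M\}$. For each $i\in\cM$ fix a nonempty set
\[
\Lambda_i\subset\{\lambda\in[0,\infty)^M:\lambda_i=0\}.
\]
It need not be closed, convex or bounded.

\begin{definition}
A \emph{switching process} is an adapted c\`adl\`ag $\cM$-valued process $\alpha$, on some filtered probability space $\Omega^0$, with the following property. There is a progressively measurable, locally integrable process $\lambda(t)\in\Lambda_{\alpha(t)}$ such that $N_j(t)-\int_0^t\lambda_j(v)\,dv$ is a local martingale for each $j$. Here $N_j$ counts the jumps of $\alpha$ into $j$. We write $\mathcal A_i$ for the class of switching processes with $\alpha(0)=i$.
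\end{definition}

A second space $\Omega^1$, with expectation $\E^1$, carries a one-dimensional Brownian motion $W$ and an independent square integrable initial state $\xi\in\mathbb R^n$ of arbitrary law. We work under the product measure on $\Omega^0\times\Omega^1$, with expectation $\E$. A \emph{control} is an $\mathbb R^k$-valued progressively measurable functional $u$ of $(\xi,W,\alpha)$. The same functional is used for every switching process, so the controller sees the regime but not the rates. The state equation is
\begin{equation}\label{state}
dX=(AX+\wh A\wh X+Bu)\,dt+(CX+\wh C\wh X+Du)\,dW,\qquad X(0)=\xi .
\end{equation}
The coefficients are matrices evaluated at $\alpha(t)$, and $\wh X(t)=\E^1X(t)$ is the conditional mean given the history of $\alpha$. We put $\check X=X-\wh X$. For a discount rate $r>0$ the cost is
\[
J(\xi,\alpha;u)=\frac12\E\int_0^\infty e^{-rt}\big(\ip{QX}{X}+\ip{\wh Q\wh X}{\wh X}+\ip{Ru}{u}\big)\,dt ,
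\]
with symmetric weights evaluated at $\alpha(t)$ and with $\E^1$ taken first.

Write $\wt A=A+\wh A$, $\wt C=C+\wh C$ and $\wt Q=Q+\wh Q$. Our only standing assumption is
\begin{equation}\tag{H2}\label{H2}
Q(i)\ge0,\qquad \wt Q(i)\ge0,\qquad R(i)>0,\qquad i\in\cM .
\end{equation}
For a fixed path of $\alpha$, equation \eqref{state} is a linear mean-field equation with bounded deterministic coefficients. It has a unique solution if $\E^1\int_0^T|u|^2dt<\infty$ for all $T$, and we take a version that is jointly measurable in the path. Other paths are assigned infinite cost. Thus $J\in[0,\infty]$, and finite cost implies $\E\int_0^\infty e^{-rt}|u|^2dt<\infty$, which is the admissibility requirement of \cite{DLLX}.

The problem is to find a control attaining
\[
V(\xi,i)=\inf_u\ \sup_{\alpha\in\mathcal A_i}J(\xi,\alpha;u).
\]
For comparison we record the further assumption of \cite{DLLX}, which we do not impose:
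\begin{equation}\tag{H1}\label{H1}
A+A^\top+C^\top C<rI_n,\qquad \wt A+\wt A^\top<rI_n\qquad\text{in every regime.}
\end{equation}

\begin{remark}
If each $\Lambda_i$ is a point, then $\alpha$ is a Markov chain with known generator, as in \cite{DLLX}. In general the rates may depend on time, on the time since the last jump, or on hidden factors. They may also depend on $\wh X$, which is a functional of the past of $\alpha$.
\end{remark}

\section{Conditional moments and Markovian realizations}\label{sec:mom}

Define the discounted conditional moments and their initial value by
\[
\Sigma(t)=e^{-rt}\big(\E^1[\check X\check X^\top],\ \wh X\wh X^\top\big)(t),\qquad
\Sigma_\xi=\big(\operatorname{Cov}\xi,\ \E\xi\,\E\xi^\top\big).
\]
Every element of $\Sy_+$ is a finite sum of pairs $\Sigma_\xi$, and $\ip{\bI}{\Sigma_\xi}=\E|\xi|^2$.

A \emph{gain} is a pair $\bF=(F,\wt F)$ of $k\times n$ matrices. For $\bP=(P,\wt P)\in\Sy$, with coefficients taken in regime $i$, let $\cL_i^{\bF}\bP$ be the pair with components
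\begin{align*}
&P(A+BF)+(A+BF)^\top P+(C+DF)^\top P(C+DF)-rP,\\
&\wt P(\wt A+B\wt F)+(\wt A+B\wt F)^\top\wt P+(\wt C+D\wt F)^\top P(\wt C+D\wt F)-r\wt P .
\end{align*}
Put $\bQ_i^{\bF}=(Q+F^\top RF,\ \wt Q+\wt F^\top R\wt F)$. Suppose $u=F(t)\check X+\wt F(t)\wh X$, where the gain is bounded and depends only on the switching path. The diffusion coefficient is then $(C+DF)\check X+(\wt C+D\wt F)\wh X$. Since $\E^1\check X=0$, It\^o's formula gives
\begin{equation}\label{moment}
\dot\Sigma=(\cL_{\alpha(t)}^{\bF(t)})^*\Sigma,\qquad
2J=\E\int_0^\infty\ip{\bQ_{\alpha(t)}^{\bF(t)}}{\Sigma(t)}\,dt .
\end{equation}
By linearity, the differential equation in \eqref{moment} preserves all of $\Sy_+$.

On the open set where $\wt R=R+D^\top PD>0$, which contains $\Sy_+$, define the smooth maps
\begin{gather*}
\Theta_i(\bP)=\big(-\wt R^{-1}(B^\top P+D^\top PC),\ -\wt R^{-1}(B^\top\wt P+D^\top P\wt C)\big),\\
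\cR_i(\bP)=\cL_i^{\Theta_i(\bP)}\bP+\bQ_i^{\Theta_i(\bP)} .
\end{gather*}
Completing the square shows that, for every gain $\bF$,
\begin{equation}\label{square}
\cL_i^{\bF}\bP+\bQ_i^{\bF}=\cR_i(\bP)+(\bF-\Theta_i(\bP))^\top\wt R\,(\bF-\Theta_i(\bP)).
\end{equation}

\begin{definition}
A \emph{realization} consists of a finite set $\cS$, a surjection $\pi:\cS\to\cM$ and rates $\mu_{ss'}\ge0$ for $s\ne s'$, such that $\lambda(s)\in\Lambda_{\pi(s)}$ for all $s$. Here
\[
\lambda_j(s)=\sum_{\pi(s')=j}\mu_{ss'}\quad(j\ne\pi(s)),\qquad \lambda_{\pi(s)}(s)=0 .
\]
We call $\pi(s)$ the \emph{type} of $s$. Rates between states of the same type are unrestricted.
\end{definition}

If $\beta$ is the Markov chain with rates $\mu$, then $\pi(\beta)$ is a switching process. Let $V^\mu(\xi,s)$ be the infimum of the cost when $\beta(0)=s$ and the control may depend on $\beta$. This is the problem of \cite{DLLX} on the state space $\cS$. Its two AREs, written as one, are
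\begin{equation}\label{ARE}
\cR_{\pi(s)}(\bP(s))+(\mu\bP)(s)=0,\qquad
(\mu\bP)(s):=\sum_{s'\ne s}\mu_{ss'}\big(\bP(s')-\bP(s)\big).
\end{equation}
The next lemma is standard (compare \cite{DLLX,MWY}). We include the proof because no stability is assumed.

\begin{lemma}\label{lem:chain}
For each realization, the equation
\[
\frac{d}{dT}\bP_T(s)=\cR_{\pi(s)}(\bP_T(s))+(\mu\bP_T)(s),\qquad \bP_0=0,
\]
has a global nondecreasing solution. The following are equivalent: $\bP_T$ is bounded; \eqref{ARE} has a nonnegative solution; $V^\mu$ is finite everywhere. In that case $\bP^\mu=\lim_T\bP_T$ is the least nonnegative solution, $2V^\mu(\xi,s)=\ip{\bP^\mu(s)}{\Sigma_\xi}$, and the gains $\Theta_{\pi(s)}(\bP^\mu(s))$ are optimal.
\end{lemma}

\begin{proof}
Let $J_T$ be the cost on $[0,T]$. Let $\bY(t,s)$ be $C^1$ in $t$ with $\wt R>0$, and put $(F,\wt F)=\Theta(\bY)$. For a square integrable control, It\^o's formula gives
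\begin{multline*}
2J_T+\E\ip{\bY(T,\beta(T))}{\Sigma(T)}=\ip{\bY(0,s)}{\Sigma_\xi}\\
+\E\int_0^T\Big(\ip{\dot\bY+\cR(\bY)+\mu\bY}{\Sigma}
+e^{-rt}\big|\wt R^{1/2}(u-F\check X-\wt F\wh X)\big|^2\Big)dt .
\end{multline*}
Take $\bY(t)=\bP_{T-t}$. As long as $\bP_T$ exists, $\ip{\bP_T(s)}{\Sigma_\xi}=\min_u2J_T$. Hence $\bP_T$ is nonnegative, nondecreasing and dominated by the cost of $u=0$ on $[0,T]$, so it exists globally. Moreover $\ip{\bP_T(s)}{\Sigma_\xi}\le2V^\mu(\xi,s)$. If $V^\mu$ is finite, then $\bP_T$ is bounded. If $\bP_T$ is bounded, its limit solves \eqref{ARE}. Finally, take for $\bY$ any nonnegative solution of \eqref{ARE}. Its feedback satisfies $2J\le\ip{\bY(s)}{\Sigma_\xi}$, which gives the remaining assertions.
\end{proof}

For uniqueness and for rates we shall use a detectability condition: there are $\bG\in\Sy_+$ and $c_0>0$ such that
\begin{equation}\tag{H3}\label{H3}
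\cL_i^{\bF}\bG+\bI\le c_0\bQ_i^{\bF}\qquad\text{for all $i$ and all gains }\bF .
\end{equation}
Differentiating $\ip{\bG}{\Sigma(t)}$ along \eqref{moment} then gives
\begin{equation}\label{detect}
\int_0^\infty\ip{\bI}{\Sigma}\,dt\le\ip{\bG}{\Sigma(0)}+c_0\int_0^\infty\ip{\bQ^{\bF}_{\alpha}}{\Sigma}\,dt .
\end{equation}

\begin{lemma}\label{lem:H3}
Condition \eqref{H3} holds if all $Q(i)$ and $\wt Q(i)$ are positive definite. It also holds under \eqref{H1}. In the latter case some $\bP\in\Sy_+$ satisfies $\cR_i(\bP)\le0$ for all $i$.
\end{lemma}

\begin{proof}
In the first case take $\bG=0$. Under \eqref{H1}, $\cL_i^0(I_n,\kappa I_n)<0$ for large $\kappa$. A multiple $\bG$ of this pair therefore satisfies $\cL_i^0\bG\le-2\bI$ for all $i$. Young's inequality gives $\cL_i^{\bF}\bG\le-\bI+c\,\bF^\top\bF$, and $R>0$ yields \eqref{H3}. By \eqref{square}, $\cR_i(t\bG)\le t\cL_i^0\bG+\bQ_i^0\le0$ for large $t$.
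\end{proof}

\section{The set-valued algebraic Riccati equation}\label{sec:are}

We first motivate the definition. By \eqref{moment}, the pair $(\alpha,\Sigma)$ can serve as the state. If twice the value were a smooth function $h_i(\Sigma)$, dynamic programming would suggest
\[
\min_{\bF}\ip{\cL_i^{\bF}\nabla h_i+\bQ_i^{\bF}}{\Sigma}+\sup_{\lambda\in\Lambda_i}\sum_j\lambda_j(h_j-h_i)=0 .
\]
By \eqref{square} the first term is $\ip{\cR_i(\nabla h_i)}{\Sigma}$. We look for $h_i$ among support functions, which need not be smooth.

A \emph{family} is a tuple $\cK=(\cK_i)_{i\in\cM}$ of nonempty compact convex subsets of $\Sy_+$. Its support functions and faces are
\[
h_i(\Sigma)=\max_{\bP\in\cK_i}\ip{\bP}{\Sigma},\qquad
\cK_i(\Sigma)=\{\bP\in\cK_i:\ip{\bP}{\Sigma}=h_i(\Sigma)\}.
\]

\begin{definition}
The \emph{set-valued ARE} is
\begin{equation}\label{SARE}
\cH_i(\Sigma):=\max_{\bP\in\cK_i(\Sigma)}\ip{\cR_i(\bP)}{\Sigma}
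+\sup_{\lambda\in\Lambda_i}\sum_j\lambda_j\big(h_j(\Sigma)-h_i(\Sigma)\big)=0
\end{equation}
for all $i\in\cM$ and $\Sigma\in\Sy_+$. A family is a \emph{supersolution} if $\cH_i(\Sigma)\le0$ for all such $i$ and $\Sigma$.
\end{definition}

We use two standard selection results \cite[Theorems 18.13 and 18.19]{AB}. An upper semicontinuous map from $\Sy_+$ to the nonempty compact subsets of a Polish space has a Borel selection. The selection can be chosen to maximize a given jointly continuous function.

Given a family, we can thus fix a Borel point $\bP_i^\circ(\Sigma)\in\cK_i(\Sigma)$ attaining the first maximum in \eqref{SARE}. We choose it to be invariant under positive scaling of $\Sigma$. The candidate feedback is
\begin{equation}\label{feedback}
u^*=F\check X+\wt F\wh X,\qquad (F,\wt F)=\Theta_{\alpha(t)}\big(\bP^\circ_{\alpha(t)}(\Sigma(t))\big).
\end{equation}
Its gains are bounded and depend only on the current regime, conditional mean and conditional covariance. They may be discontinuous in $\Sigma$, so solvability of the closed-loop equation needs a proof.

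\begin{proposition}\label{prop:ode}
For every family and every $i$ there is a Borel map $\Phi_i:\Sy_+\to C([0,\infty);\Sy_+)$ such that $\Sigma=\Phi_i(\Sigma_0)$ is locally Lipschitz and
\begin{equation}\label{closed}
\dot\Sigma=\big(\cL_i^{\Theta_i(\bP_i^\circ(\Sigma))}\big)^*\Sigma\quad\text{a.e.},\qquad\Sigma(0)=\Sigma_0 .
\end{equation}
\end{proposition}

\begin{proof}
We drop the index $i$. For $\eta\ge0$ put $h^\eta(\Sigma)=\max_{\bP\in\cK}(\ip{\bP}{\Sigma}-\eta|\bP|^2)$. Along any locally Lipschitz curve, for almost every $t$,
\begin{equation}\label{chain}
\frac{d}{dt}h^\eta(\Sigma(t))=\ip{\bP}{\dot\Sigma(t)}\quad\text{for every $\bP$ attaining }h^\eta(\Sigma(t)).
\end{equation}
Indeed, $v\mapsto h^\eta(\Sigma(v))-\ip{\bP}{\Sigma(v)}$ has a minimum at $v=t$.

Call $\Sigma(\cdot)$ an \emph{$\eta$-path} if $\Sigma(0)\ge0$ and $\dot\Sigma=(\cL^{\Theta(\bP(t))})^*\Sigma$ a.e., where $\bP(t)\in\cK$ is measurable and attains $h^\eta(\Sigma(t))$ a.e. Such a path stays in $\Sy_+$ and satisfies $|\dot\Sigma|\le c|\Sigma|$, with $c$ independent of $\eta$. For $\eta>0$ the maximizer is the projection of $\Sigma/(2\eta)$ onto $\cK$, which is Lipschitz in $\Sigma$. Hence $\eta$-paths with $\eta>0$ exist from every initial point.

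\emph{Step 1: compactness.} Let $\Sigma_m$ be $\eta_m$-paths with $0\le\eta_m\to0$ and $\Sigma_m(0)\to\Sigma_0$. We show that a subsequence converges locally uniformly to a $0$-path.

Along a subsequence, $\Sigma_m\to\Sigma$ locally uniformly, while $\dot\Sigma_m\rightharpoonup\dot\Sigma$ and $\bP_m\rightharpoonup\bP$ weakly in $L^2(0,T)$ for each $T$. By convexity, $\bP(t)\in\cK$ a.e. Since $\ip{\bP_m}{\Sigma_m}\ge h^{\eta_m}(\Sigma_m)\to h(\Sigma)$, we have $\bP(t)\in\cK(\Sigma(t))$ a.e.

Put $\bF_m=\Theta(\bP_m)$, $\bF=\Theta(\bP)$ and $\Delta_m=\bF_m-\bF$. By \eqref{square} and $\wt R\ge R$,
\begin{align*}
\cL^{\bF_m}\bP+\bQ^{\bF_m}&\ge\cL^{\bF}\bP+\bQ^{\bF}+\Delta_m^\top R\Delta_m,\\
\cL^{\bF_m}\bP_m+\bQ^{\bF_m}&\le\cL^{\bF}\bP_m+\bQ^{\bF}.
\end{align*}
Subtract these, pair with $\Sigma_m$ and integrate:
\[
\int_0^T\ip{\Delta_m^\top R\Delta_m}{\Sigma_m}\,dt\le
\int_0^T\ip{\bP-\bP_m}{\dot\Sigma_m}\,dt-\int_0^T\ip{\bP-\bP_m}{(\cL^{\bF})^*\Sigma_m}\,dt .
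\]
The last integral tends to zero by weak convergence. The first integral on the right also tends to zero, because \eqref{chain} gives
\begin{align*}
\int_0^T\ip{\bP}{\dot\Sigma_m}\,dt&\to\int_0^T\ip{\bP}{\dot\Sigma}\,dt=h(\Sigma(T))-h(\Sigma_0),\\
\int_0^T\ip{\bP_m}{\dot\Sigma_m}\,dt&=h^{\eta_m}(\Sigma_m(T))-h^{\eta_m}(\Sigma_m(0))\to h(\Sigma(T))-h(\Sigma_0).
\end{align*}
Thus $\Delta_m\Sigma_m^{1/2}\to0$ in $L^2(0,T)$. The gains are bounded, so
\[
|(\cL^{\bF_m})^*\Sigma_m-(\cL^{\bF})^*\Sigma_m|\le c|\Delta_m\Sigma_m| .
\]
Passing to the limit gives $\dot\Sigma=(\cL^{\bF})^*\Sigma$, and $\Sigma$ is a $0$-path.

\emph{Step 2: selection.} Step 1 with $\eta_m>0$ gives a $0$-path from each $\Sigma_0$. With $\eta_m=0$, it shows that the set of these paths is compact and upper semicontinuous in $\Sigma_0$. Let $\Phi$ be a Borel selection.

\emph{Step 3: every $0$-path solves \eqref{closed}.} Write $\bP^\circ=\bP^\circ(\Sigma(t))$ and $\bF=\Theta(\bP(t))$. By \eqref{chain}, $\ip{\bP^\circ}{\dot\Sigma}=\ip{\bP(t)}{\dot\Sigma}$ a.e. Hence
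\[
\ip{\cL^{\bF}\bP^\circ+\bQ^{\bF}}{\Sigma}=\ip{\cR(\bP(t))}{\Sigma}\le\ip{\cR(\bP^\circ)}{\Sigma}.
\]
Now \eqref{square} forces $(\bF-\Theta(\bP^\circ))\Sigma=0$. Therefore $(\cL^{\bF})^*\Sigma=(\cL^{\Theta(\bP^\circ)})^*\Sigma$.
\end{proof}

Given $\Sigma(0)\in\Sy_+$ and a switching path with jump times $\tau_1<\tau_2<\cdots$, put $\tau_0=0$ and
\begin{equation}\label{concat}
\Sigma(t)=\Phi_{\alpha(\tau_l)}(\Sigma(\tau_l))(t-\tau_l),\qquad\tau_l\le t\le\tau_{l+1}.
\end{equation}
This is a continuous adapted functional of the path, so the gain in \eqref{feedback} is progressively measurable. Take $\Sigma(0)=\Sigma_\xi$ and solve \eqref{state} with this gain. The moments of the solution satisfy the same linear equation \eqref{moment} as the curve \eqref{concat}, and so they coincide with it. This defines the control $u^*$ of the family, and it obeys the feedback law \eqref{feedback}.

\section{Solvability of the set-valued Riccati equation}\label{sec:solv}

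Consider the following property.
\begin{itemize}
\item[(B)] For every realization, \eqref{ARE} has a nonnegative solution, and the least solutions $\bP^\mu(s)$ have a bound that is independent of the realization and of $s$.
\end{itemize}
Under (B), let $\mathcal V_i$ be the set of all $\bP^\mu(s)$ with $\pi(s)=i$, taken over all realizations. Let $\cK_i^*$ be its closure and $h_i^*$ its support function. These sets are nonempty, since one may take $\cS=\cM$.

\begin{theorem}\label{thm:solv}
Under \textup{(B)}, the sets $\cK_i^*$ are convex and form a supersolution. If the sets $\Lambda_i$ are bounded, then $\cK^*$ solves \eqref{SARE}.
\end{theorem}

\begin{proof}
Fix $i$, $\lambda\in\Lambda_i$, $\delta>0$ and points $\bP_j\in\operatorname{conv}\mathcal V_j$ for all $j\in\cM$. Take the disjoint union of the finitely many realizations that occur in these convex combinations. Add a state $s_0$ of type $i$ that is never entered. Let it jump to states of type $j\ne i$ at total rate $\lambda_j$, and to states of type $i$ at total rate $1/\delta$. Split each total rate according to the convex weights of the corresponding $\bP_j$.

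The result is a realization. The old states keep their least solutions, because their differential equations in Lemma \ref{lem:chain} are unchanged. By \eqref{ARE}, the point $\bY=\bP^\mu(s_0)\in\mathcal V_i$ satisfies
\begin{equation}\label{glue}
\bY-\bP_i=\delta\Big(\cR_i(\bY)+\sum_j\lambda_j(\bP_j-\bY)\Big).
\end{equation}
By compactness, \eqref{glue} has a solution $\bY\in\cK_i^*$ for all $\bP_j\in\overline{\operatorname{conv}}\,\mathcal V_j$. As $\delta\to0$, we have $\bY\to\bP_i$. Hence $\bP_i\in\cK_i^*$, and $\cK_i^*$ is convex.

Now fix $\Sigma\ge0$ and take any $\bP_j\in\cK_j^*(\Sigma)$. Then $\ip{\bY-\bP_i}{\Sigma}\le0$. Pair \eqref{glue} with $\Sigma$, divide by $\delta$ and let $\delta\to0$. This gives
\[
\ip{\cR_i(\bP_i)}{\Sigma}+\sum_j\lambda_j\big(h_j^*(\Sigma)-h_i^*(\Sigma)\big)\le0 ,
\]
so $\cK^*$ is a supersolution.

For the reverse inequality, take a realization and a state $s$ that maximizes $\ip{\bP^\mu(s)}{\Sigma}$ among its states of type $i$. Jumps within type $i$ contribute a nonpositive amount to $\ip{(\mu\bP^\mu)(s)}{\Sigma}$. Thus \eqref{ARE} implies
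\begin{equation}\label{sub}
0\le\ip{\cR_i(\bP^\mu(s))}{\Sigma}+\sum_j\lambda_j(s)\big(h_j^*(\Sigma)-\ip{\bP^\mu(s)}{\Sigma}\big).
\end{equation}
Choose a sequence of realizations along which $\bP^\mu(s)$ converges to a point of $\cK_i^*(\Sigma)$. If $\Lambda_i$ is bounded, the limit of \eqref{sub} gives $\cH_i(\Sigma)\ge0$.
\end{proof}

In the other direction, a solution of \eqref{SARE} can be turned into a realization of controlled size. We need the following form of the construction in \cite{BI}.

\begin{lemma}\label{lem:net}
Let $\emptyset\ne\mathcal E\subset\Sy$ lie in the ball of radius $\rho$ about $0$, and let $0<\delta\le1$. There is a subset $\mathcal E'\subset\mathcal E$ with at most $c(\rho,d)\delta^{1-d}$ points such that
\[
\sup_{\bY\in\mathcal E}\ip{\bY}{\Sigma}\le\max_{\bY\in\mathcal E'}\ip{\bY}{\Sigma}+2\delta^2|\Sigma|,\qquad\Sigma\in\Sy .
\]
\end{lemma}

\begin{proof}
Take a $\delta$-net with $O(\delta^{1-d})$ points on the sphere of radius $\rho+1$, and project it onto $\mathcal C=\overline{\operatorname{conv}}\,\mathcal E$. Let $|\Sigma|=1$ and let $x$ maximize $\ip{\cdot}{\Sigma}$ on $\mathcal C$. Then $x$ is the projection of a point $y=x+t\Sigma$ of the sphere, with $t\ge1$. Let $y'$ be a net point within $\delta$ of $y$, and let $x'$ be its projection. We have $|x-x'|\le\delta$ and $\ip{y'-x'}{x-x'}\le0$. Therefore
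\[
t\ip{\Sigma}{x-x'}\le\ip{y-y'}{x-x'}-|x-x'|^2\le\delta^2 .
\]
By Carath\'eodory's theorem, each $x'$ is within $\delta^2$ of a convex combination of $d+1$ points of $\mathcal E$. These points form $\mathcal E'$.
\end{proof}

\begin{proposition}\label{prop:finite}
Assume \textup{(B)} and \eqref{H3}, and let the sets $\Lambda_i$ be bounded. Let $\cK$ solve \eqref{SARE}. There is a constant $c$ such that, for each $\delta\in(0,1]$, some realization with at most $c\delta^{1-d}$ states satisfies
\[
h_i(\Sigma)\le\max_{\pi(s)=i}\ip{\bP^\mu(s)}{\Sigma}+c\delta\ip{\bI}{\Sigma},\qquad i\in\cM,\ \Sigma\in\Sy_+ .
\]
\end{proposition}

\begin{proof}
The constants $c$ below do not depend on $\delta$. Let $\mathcal E_i$ be the set of points
\begin{equation}\label{euler}
\bY=\bP_i+\delta\Big(\cR_i(\bP_i)+\sum_j\lambda_j(\bP_j-\bP_i)\Big),\qquad\bP_j\in\cK_j\ (j\in\cM),\quad\lambda\in\Lambda_i .
\end{equation}
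It is bounded uniformly in $\delta$. Choosing $\bP_j\in\cK_j(\Sigma)$ shows that
\[
\sup_{\bY\in\mathcal E_i}\ip{\bY}{\Sigma}\ge h_i(\Sigma)+\delta\cH_i(\Sigma)=h_i(\Sigma),\qquad\Sigma\ge0 .
\]
Note that $|\Sigma|\le\ip{\bI}{\Sigma}$ on $\Sy_+$. Lemma \ref{lem:net} therefore gives points $\bY(s)\in\mathcal E_i$, indexed by a set $\cS_i$ of size at most $c\delta^{1-d}$, with
\begin{equation}\label{cover}
h_i(\Sigma)\le\max_{s\in\cS_i}\ip{\bY(s)+2\delta^2\bI}{\Sigma},\qquad\Sigma\ge0 .
\end{equation}
By separation, $\cK_i$ lies in the closed convex set $\operatorname{conv}\{\bY(s):s\in\cS_i\}+2\delta^2\bI-\Sy_+$. So for each $\bP\in\cK_i$ there is a probability vector $w^i(\bP)$ on $\cS_i$ with
\[
\bP\le\sum_{s\in\cS_i} w^i_s(\bP)\bY(s)+2\delta^2\bI .
\]

Let $\cS$ be the disjoint union of the $\cS_i$, with $\pi=i$ on $\cS_i$. For $s\in\cS_i$, fix data $(\bP_j)$ and $\lambda$ representing $\bY(s)$ in \eqref{euler}, and set
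\[
\mu_{ss'}=\lambda_j\,w^j_{s'}(\bP_j)\quad(s'\in\cS_j,\ j\ne i),\qquad
\mu_{ss'}=\delta^{-1}w^i_{s'}(\bP_i)\quad(s'\in\cS_i\setminus\{s\}).
\]
This is a realization, and
\[
(\mu\bY)(s)\ge\frac{\bP_i-\bY(s)}{\delta}+\sum_j\lambda_j(\bP_j-\bY(s))-c\delta\bI
\ge-\cR_i(\bP_i)-c\delta\bI .
\]
By (B), its optimal gains $\bF(s)=\Theta_i(\bP^\mu(s))$ are bounded uniformly in $\delta$. Since $|\bY(s)-\bP_i|\le c\delta$, identity \eqref{square} at $\bP_i$ gives
\[
\cL_i^{\bF(s)}\bY(s)+\bQ_i^{\bF(s)}+(\mu\bY)(s)\ge-c\delta\bI .
\]
Apply Dynkin's formula along the optimal closed loop of this realization, started at $(\xi,s)$:
\[
\ip{\bY(s)}{\Sigma_\xi}\le\E\ip{\bY(\beta(T))}{\Sigma(T)}+\ip{\bP^\mu(s)}{\Sigma_\xi}+c\delta\,\E\int_0^T\ip{\bI}{\Sigma}\,dt .
\]
By \eqref{detect} and (B), $\E\int_0^\infty\ip{\bI}{\Sigma}\,dt\le c\ip{\bI}{\Sigma_\xi}$. In particular, the first term on the right tends to zero along some sequence $T\to\infty$. Hence $\bY(s)\le\bP^\mu(s)+c\delta\bI$. Inserting this in \eqref{cover} finishes the proof.
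\end{proof}

\section{Verification for optimality}\label{sec:ver}

\begin{lemma}\label{lem:ver}
Let $\cK$ be a supersolution. Its control $u^*$ satisfies $2J(\xi,\alpha;u^*)\le h_i(\Sigma_\xi)$ for all $\alpha\in\mathcal A_i$. Moreover \textup{(B)} holds, and $h_i^*\le h_i$ on $\Sy_+$.
\end{lemma}

\begin{proof}
Fix $\Sigma_0\in\Sy_+$ and $\alpha\in\mathcal A_i$. Define $\Sigma(t)$ by \eqref{concat} and $\bF(t)$ by \eqref{feedback}. Put
\[
Z(t)=h_{\alpha(t)}(\Sigma(t))+\int_0^t\ip{\bQ_\alpha^{\bF}}{\Sigma}\,dv\ \ge0 .
\]
Between jumps, \eqref{chain} and \eqref{closed} give $\dot Z=\ip{\cR_\alpha(\bP_\alpha^\circ(\Sigma))}{\Sigma}$ a.e. A jump into $j$ changes $Z$ by $(h_j-h_{\alpha(t-)})(\Sigma(t))$, which is predictable and locally bounded. Thus $Z$ is a local martingale plus the time integral of
\[
\ip{\cR_\alpha(\bP_\alpha^\circ(\Sigma))}{\Sigma}+\sum_j\lambda_j(t)\big(h_j(\Sigma)-h_\alpha(\Sigma)\big)\le\cH_\alpha(\Sigma)\le0 .
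\]
A nonnegative local supermartingale is a supermartingale. Therefore
\begin{equation}\label{guarantee}
\E\int_0^\infty\ip{\bQ_\alpha^{\bF}}{\Sigma}\,dt\le h_i(\Sigma_0).
\end{equation}
For $\Sigma_0=\Sigma_\xi$ this is the first assertion.

Next let $\alpha=\pi(\beta)$ for a realization started at a state $s$ of type $i$. By \eqref{square} and the equation for $\bP_T$, the drift of $\ip{\bP_{T-t}(\beta(t))}{\Sigma(t)}$ is at least $-\ip{\bQ_\alpha^{\bF}}{\Sigma}$. Dynkin's formula and \eqref{guarantee} give $\ip{\bP_T(s)}{\Sigma_0}\le h_i(\Sigma_0)$ for all $T$ and all $\Sigma_0\ge0$. Lemma \ref{lem:chain} now yields (B) and $h_i^*\le h_i$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume \eqref{H2}, and let the $\Lambda_i$ be arbitrary nonempty rate sets. The following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] $V(\xi,i)<\infty$ for every square integrable $\xi$ and every $i$.
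\item[\textup{(ii)}] The set-valued ARE \eqref{SARE} has a supersolution.
\item[\textup{(iii)}] Property \textup{(B)} holds.
\end{enumerate}
In that case $\cK^*$ is a supersolution, and its support functions on $\Sy_+$ are the smallest among all supersolutions. Its feedback \eqref{feedback} attains $V$, and
\begin{equation}\label{value}
V(\xi,i)=\frac12\max_{(P,\wt P)\in\cK_i^*}\Big(\operatorname{tr}(P\operatorname{Cov}\xi)+\ip{\wt P\,\E\xi}{\E\xi}\Big)
=\sup_{\mu,\ \pi(s)=i}V^\mu(\xi,s),
\end{equation}
where the supremum runs over all realizations.
\end{theorem}

\begin{proof}
A control adapted to $\pi(\beta)$ is also adapted to $\beta$, and it produces the same state. Hence
\begin{equation}\label{weak}
V^\mu(\xi,s)\le V(\xi,\pi(s)).
\end{equation}
Under (i), Lemma \ref{lem:chain} shows that $\bP^\mu$ exists and that $\ip{\bP^\mu(s)}{\Sigma_\xi}\le2V(\xi,\pi(s))$. Writing $\bI$ as a finite sum of pairs $\Sigma_\xi$ gives a uniform bound on the traces, so (iii) holds. Theorem \ref{thm:solv} shows that (iii) implies (ii). Lemma \ref{lem:ver} shows that (ii) implies (i), and it gives the minimality of $h^*$. Finally, let $u^*$ be the control of $\cK^*$. By \eqref{weak} and Lemma \ref{lem:ver},
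\[
\tfrac12h_i^*(\Sigma_\xi)=\sup_{\mu,\ \pi(s)=i}V^\mu(\xi,s)\le V(\xi,i)
\le\sup_{\alpha\in\mathcal A_i}J(\xi,\alpha;u^*)\le\tfrac12h_i^*(\Sigma_\xi).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:unique}
Suppose that the equivalent conditions of Theorem \ref{thm:main} hold, that the $\Lambda_i$ are bounded, and that \eqref{H3} holds.
\begin{enumerate}
\item[\textup{(a)}] Equation \eqref{SARE} has a solution. Every solution has $h_i=h_i^*$ on $\Sy_+$, and its feedback \eqref{feedback} attains $V$.
\item[\textup{(b)}] There is a constant $c$ such that, for each $\varepsilon\in(0,1]$, one realization with at most $c\,\varepsilon^{1-n(n+1)}$ states satisfies
\[
0\le V(\xi,i)-\max_{\pi(s)=i}V^\mu(\xi,s)\le\varepsilon\,\E|\xi|^2\qquad\text{for all $\xi$ and $i$.}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:solv}, $\cK^*$ is a solution. For any solution, Lemma \ref{lem:ver} gives $h_i^*\le h_i$, and Proposition \ref{prop:finite} with $\delta\to0$ gives $h_i\le h_i^*$. Its feedback is then optimal by Lemma \ref{lem:ver} and \eqref{value}. For (b), apply Proposition \ref{prop:finite} to $\cK^*$ with $\delta$ a small fixed multiple of $\varepsilon$.
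\end{proof}

\begin{remark}[A known generator]
Under \eqref{H1}, Lemma \ref{lem:H3} provides \eqref{H3} and a supersolution $\cK_i=\{\bP\}$, whatever the rate sets are. Suppose in addition that each $\Lambda_i$ is a point. A family of points then solves \eqref{SARE} exactly when it solves the AREs of \cite{DLLX}. In every realization, $\bP_T(s)$ equals the solution for $\cS=\cM$ at $\pi(s)$, by uniqueness for the differential equation. So $\cK_i^*$ is a single point $(P(i),\wt P(i))$. Theorems \ref{thm:main} and \ref{thm:unique} now give existence and uniqueness of the nonnegative solution, the optimal feedback, and $V(x,i)=\frac12\ip{\wt P(i)x}{x}$. This recovers \cite[Theorems 5.2, 5.3 and 6.1]{DLLX}, with solutions understood to be nonnegative.
\end{remark}

Assumption \eqref{H1} does not involve the generator, and it bounds the Riccati solutions of all chains at once. The next result identifies exactly when such a bound exists.

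\begin{corollary}
Let every $\Lambda_i$ consist of all rate vectors. Then \textup{(B)} holds if and only if there is one nonempty compact convex set $\cK\subset\Sy_+$ such that
\[
\ip{\cR_i(\bP)}{\Sigma}\le0\qquad\text{for all }i\in\cM,\ \Sigma\in\Sy_+,\ \bP\in\cK(\Sigma).
\]
The feedback of such a set has conditional cost at most $\frac12\max_{\bP\in\cK}\ip{\bP}{\Sigma_\xi}$ on every switching path.
\end{corollary}

\begin{proof}
Such a set, used in every regime, is a supersolution, so (B) holds. The process $Z$ in Lemma \ref{lem:ver} is then continuous and nonincreasing on every path, which gives the last assertion. Conversely, assume (B). In \eqref{glue} take $\delta=1$ and let one rate $\lambda_j$ tend to infinity, the others being zero. Then $\bY\to\bP_j$, so $\cK_j^*\subset\cK_i^*$. Thus all the sets $\cK_i^*$ coincide, and Theorem \ref{thm:solv} gives the inequality.
\end{proof}

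\section{An explicit example}\label{sec:ex}

Let $n=k=1$, $M=3$ and $r=\frac12$. In every regime take $A=\wh A=C=\wh C=D=0$ and $R=1$. The remaining data are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccccc}
\hline
$i$ & $B(i)$ & $Q(i)$ & $\wt Q(i)$ & $\Lambda_i$\\
\hline
1 & 1 & 0 & 0 & $\{\lambda:\lambda_2+\lambda_3=\frac12\}$\\
2 & 0 & 12 & 0 & $\{0\}$\\
3 & 0 & 0 & 12 & $\{0\}$\\
\hline
\end{tabular}
\end{center}
Control is lost at a known rate. The controller does not know whether the variance or the mean will be charged afterwards. Conditions \eqref{H1} and \eqref{H2} hold, so both theorems of Section \ref{sec:ver} apply. Define $p$ and $q$ by
\[
p'=12-p-p^2,\qquad q'=-q-q^2,\qquad p(0)=q(0)=2 .
\]
Explicitly, $(3-p)/(4+p)=e^{-7\tau}/6$ and $q/(1+q)=2e^{-\tau}/3$. Thus $p$ increases to $3$ and $q$ decreases to $0$.

\begin{proposition}\label{prop:ex}
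Let $\cK_1$ be the closed convex hull of the points $(p(\tau),q(\tau))$ and $(q(\tau),p(\tau))$ for $\tau\ge0$. Let $\cK_2=\{(24,0)\}$ and $\cK_3=\{(0,24)\}$.
\begin{enumerate}
\item[\textup{(a)}] This family solves \eqref{SARE}, so $2V(\xi,1)=h_1(\Sigma_\xi)$. The function $h_1$ is not the maximum of finitely many linear functions on $\Sy_+$.
\item[\textup{(b)}] If $\operatorname{Var}\xi>(\E\xi)^2>0$, there is $c_\xi>0$ such that
\[
V(\xi,1)-V^\mu(\xi,s)\ge c_\xi/m
\]
for every realization with $m$ states and every state $s$ of type $1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The equations for $i=2,3$ are immediate. Write $\Sigma=(\sigma,\wt\sigma)$. By symmetry we may assume $\sigma\ge\wt\sigma$, and we may take $\sigma>0$. Then $\cH_1(\Sigma)$ is the maximum, over $(a,b)\in\cK_1(\Sigma)$, of
\[
\rho(a,b;\Sigma)=(12-a-a^2)\sigma-(b+b^2)\wt\sigma .
\]
Since $p''=-(1+2p)p'$, $q''=-(1+2q)q'$ and $p'(0)=-q'(0)$, we have
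\[
\kappa(\tau):=-\frac{q'(\tau)}{p'(\tau)}=\exp\Big(2\int_0^\tau(p-q)\,dv\Big).
\]
This function increases strictly from $1$ to $\infty$. Suppose $\sigma/\wt\sigma=\kappa(\tau)$. The derivative of $p(v)\sigma+q(v)\wt\sigma$ is $p'(v)\wt\sigma(\kappa(\tau)-\kappa(v))$, and reflecting a point of the arc does not increase its value. So $\cK_1(\Sigma)$ is the single point $(p(\tau),q(\tau))$. At that point $\rho=p'(\tau)\sigma+q'(\tau)\wt\sigma=0$. If $\wt\sigma=0$, the face is $\{(3,0)\}$ and again $\rho=0$. Hence \eqref{SARE} holds, and Theorem \ref{thm:unique} gives the value. The gradient of $h_1$ takes infinitely many values, which proves the last claim.

(b) Choose $\tau>0$ with $\kappa(\tau)=\operatorname{Var}\xi/(\E\xi)^2$. For $0\le t\le\tau$ put $p_t=p(\tau-t)$ and $q_t=q(\tau-t)$. Consider the auxiliary curve
\[
\dot\sigma=-(1+2p_t)\sigma,\qquad\dot{\wt\sigma}=-(1+2q_t)\wt\sigma,\qquad\Sigma(0)=\Sigma_\xi .
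\]
Along it $\sigma/\wt\sigma=\kappa(\tau-t)$, so $\cK_1(\Sigma(t))=\{(p_t,q_t)\}$. From \eqref{chain} and $\rho(p_t,q_t;\Sigma)=0$ we get
\[
\frac{d}{dt}h_1(\Sigma)=-(12+p_t^2)\sigma-q_t^2\wt\sigma .
\]
Let $g(\Sigma)=\max_{\pi(s)=1}\ip{\bP^\mu(s)}{\Sigma}$, so that $g\le h_1$ on $\Sy_+$. Let $(a,b)=\bP^\mu(s)$ attain $g(\Sigma(t))$. By \eqref{sub}, $\rho(a,b;\Sigma(t))\ge0$. For almost every $t$,
\[
\frac{d}{dt}(g-h_1)(\Sigma)=\rho(a,b;\Sigma)+(p_t-a)^2\sigma+(q_t-b)^2\wt\sigma\ \ge0 .
\]
Integrating over $[0,\tau]$ and using $g\le h_1$ at time $\tau$, we obtain
\begin{equation}\label{gap}
(h_1-g)(\Sigma_\xi)\ge\int_0^{\tau/2}\big(\rho(a,b;\Sigma)+(q_t-b)^2\wt\sigma\big)\,dt .
\end{equation}

Put $z=\wt\sigma/\sigma$. On $[0,\tau/2]$, the quantities $\sigma$, $\wt\sigma$ and $\dot z=2(p_t-q_t)z$ have positive lower bounds depending only on $\xi$. The function $g/\sigma$ is the maximum of at most $m$ affine functions of $z$. So $[0,\tau/2]$ splits into at most $m$ intervals, on each of which $(a,b)$ can be kept fixed.

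Consider such an interval, of length $\ell$. If $b\ge q(\tau)/2$, then $\rho/\sigma=12-a-a^2-(b+b^2)z$ is nonnegative and decreases at a rate bounded below. The interval then contributes at least $c\ell^2$ to \eqref{gap}. If $b<q(\tau)/2$, then $q_t-b\ge q(\tau)/2$, and the contribution is at least $c\ell\ge2c\ell^2/\tau$. Here $c>0$ depends only on $\xi$. By the Cauchy--Schwarz inequality, $\sum\ell^2\ge\tau^2/(4m)$. Since $2V^\mu(\xi,s)\le g(\Sigma_\xi)$, this proves (b).
\end{proof}

Part (b) shows that the order $\varepsilon^{-1}$ in Theorem \ref{thm:unique}(b) cannot be improved for $n=1$. Taking $\cS=\cM$, it also shows that maximizing the value of \cite{DLLX} over all permitted constant generators gives strictly less than $V$.

Using a single pair of matrices per regime errs in the other direction. By minimality, a supersolution consisting of points must dominate both $(3,0)$ and $(0,3)$ in regime $1$. At $\Sigma_\xi=(1,1)$, its cost bound is therefore at least $3$, whereas $V(\xi,1)=2$.

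\section{Concluding remarks}\label{sec:end}

When the transition rates are uncertain, each pair of Riccati matrices is replaced by a compact convex set of pairs. The optimal feedback keeps its usual form, evaluated at a point of this set that is selected by the current conditional moments. Under \eqref{H2}, such sets exist exactly when the worst-case value is finite for all initial data.

Some questions are not settled here. The order in Theorem \ref{thm:unique}(b) is proved sharp only for $n=1$. For unbounded rate sets, or without \eqref{H3}, we characterize the value through the least supersolution and make no uniqueness claim. We do not prove that \eqref{closed} has a unique solution, although every selection $\Phi_i$ in Proposition \ref{prop:ode} yields the same cost bound. Finally, the proofs rely on \eqref{H2}, so the indefinite weights treated in \cite{MWWY} for a known generator are not covered.

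\end{document}
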